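# Certifying Generalization with Random Labels: Mechanism, Guarantees, and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg et al. (2021) proposed to certify test error without a holdout set, by mixing randomly labeled examples into the training data and checking that the model fails to fit them. The certificate requires the model to err no more often on its mislabeled training examples than on fresh mislabeled ones. This was proved for the 0–1 loss and for stable least squares, and was otherwise left as an assumption.

We prove the assumption for binary classifiers that minimize a penalized surrogate loss, such as the logistic or hinge loss, over an arbitrary model class. It follows from a general fact: the one-sided Dvoretzky–Kiefer–Wolfowitz inequality holds, with its sharp constant, for the training losses of every penalized empirical risk minimizer. No capacity, stability or convexity condition is needed. We extend the certificate to Gibbs posteriors, approximate minimizers and least squares without stability. We also show that the assumption is false in general for early-stopped gradient descent and for multiclass cross-entropy.

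## 1. Introduction

A guarantee on test error normally requires a labeled holdout set or a bound on model capacity. The RATT method of Garg et al. (2021) uses neither. It assigns fair-coin labels to unlabeled inputs, adds them to the training set, and trains once. If $\hat E$ is the training error on the clean examples and $\tilde E$ is the training error on the random ones, it reports $\hat E+1-2\tilde E$ as a bound on test error.

The method rests on one inequality. If $k$ of the random labels are wrong, then with probability $1-\delta$ one needs

$$
\text{error on these } k \text{ examples}\;\le\;\text{error on fresh mislabeled examples}+O\Big(\sqrt{\log(1/\delta)/k}\Big). \tag{$\star$}
$$

Garg et al. proved ($\star$) for minimizers of the 0–1 loss. For regularized least squares, they obtained a version under a hypothesis-stability condition. For deep networks, they assumed it. To our knowledge, it has remained open even for penalized logistic regression. The difficulty is that training minimizes a sum of surrogate losses, while ($\star$) counts errors. A minimizer may accept many narrow errors in order to lower the sum.

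Random labels also appear in the analysis of *tie training* by Moya et al. (2026). They study a mixture of informative and randomly labeled preference pairs at its optimum, where the random part acts as a data-driven penalty. In our setting, the roles are reversed: the correctly labeled examples form a penalty under which the mislabeled ones are fitted. Nothing is known about this penalty, so we develop a theory that holds for every penalty. Our contributions are:

*(i)* We identify the mechanism behind ($\star$). For every penalized minimizer, the ranks of the training losses among held-out losses are jointly no worse than uniformly random ranks (Theorem 4.3). This gives ($\star$) at all loss thresholds at once, with the optimal constant (Theorem 4.4).

*(ii)* We establish the binary certificate for arbitrary model classes, including neural networks (Theorem 6.1). It tolerates optimization error. For least squares, it needs no stability condition.

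*(iii)* We show that ($\star$) cannot be assumed in general. For early-stopped gradient descent, and for exact minimization of three-class cross-entropy, the certificate can tend to $0$ while the test error tends to $1$ (Section 7).

## 2. Related Work

**Random labels and unlabeled data.** Garg et al. (2021) is the closest work, and we follow its reduction from the certificate to ($\star$). Its proof for the 0–1 loss also conditions on the clean data, and then compares the learner with a population minimizer. That comparison controls only the mean of the loss being minimized. Moya et al. (2026) show that randomly labeled ties add curvature in a linearized preference model, but do not study certificates. Bazinet et al. (2026) use unlabeled data to transfer a bound from a certifiable surrogate model. Our guarantee needs no second model.

**Optimism of the training loss.** The optimal empirical objective is biased downward in expectation (Mak et al., 1999). For minimizers of the 0–1 loss, Kearns and Ron (1999) use the fact that leave-one-out error overestimates training error. Campi and Garatti (2023) prove high-probability lower bounds on risk for compression schemes under preference, non-associativity and non-atomicity conditions. We instead control the whole loss distribution of an arbitrary minimizer.

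**Combinatorial tools.** Our counting lemma uses the triangular-matrix method behind the skew Bollobás inequality (Frankl, 1982; Kalai, 1984). It was suggested by the Sauer-type bound for recursive teaching of Samei et al. (2012). Our least-squares argument combines a condition like non-clashing teaching (Kirkpatrick et al., 2019) with the moment argument of Panconesi and Srinivasan (1997).

## 3. Preliminaries

### 3.1 Penalized Minimizers

Let $W$ be any set of models, $\ell(w,z)$ any real-valued loss, and $\Omega:W\to\mathbb R$ any penalty. For a sample $s=(z_1,\dots,z_k)$, write

$$J_s(w)=\Omega(w)+\sum_{i=1}^k\ell(w,z_i).$$

**Definition 3.1.** A learner $s\mapsto w_s$ is a *$\Delta$-minimizer* if $J_s(w_s)\le J_s(w)+\Delta$ for all $s$ and all $w\in W$. It is a *minimizer* if $\Delta=0$.

We assume that $\ell(w_s,z)$ is jointly measurable. A randomized learner qualifies if it satisfies the definition after conditioning on its seed, on which $W$ and $\Omega$ may depend.

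**Gibbs posteriors.** Suppose $\ell\ge0$. Draw $w_1,w_2,\dots$ independently from a prior, and let $\Gamma_1<\Gamma_2<\cdots$ be independent unit-rate Poisson arrivals. If $j$ minimizes $\log\Gamma_j+\sum_i\ell(w_j,z_i)$, then $w_j$ has density proportional to $\exp(-\sum_i\ell(w,z_i))$ with respect to the prior (Maddison et al., 2014). A draw from a Gibbs posterior is therefore a minimizer in our sense.

### 3.2 Training with Random Labels

**Data.** Let $P$ be a distribution of pairs $(x,y)$ with $y\in\{\pm1\}$. We draw $n$ *clean* examples from $P$. Independently, we draw $m$ *random* examples, with inputs from the marginal of $P$ and fair-coin labels. The learner receives all examples in uniformly random order and is not told which are random.

Equivalently, a random example is a draw from $P$ whose label is flipped with probability $1/2$. We write $P'$ for the law of a flipped example $(x,-y)$.

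**Certificate.** The learner uses a loss $\varphi(yf_w(x))$ and returns a score $f$. Let $\hat E(t)$ and $\tilde E(t)$ be the fractions of clean and random examples with margin $yf(x)<t$. Define

$$C(t)=\hat E(t)+1-2\tilde E(t).$$

The RATT certificate is $C(0)$.

### 3.3 The Holdout Benchmark

Let $U_{(1)}\le\dots\le U_{(k)}$ be uniform order statistics on $[0,1]$, and put $D_k=\max_j\,(j/k-U_{(j)})$. This one-sided Kolmogorov–Smirnov statistic has a continuous law. Massart (1990), completed for small $\varepsilon$ by Reeve (2024), proved

$$\Pr(D_k>\varepsilon)\le e^{-2k\varepsilon^2}\qquad(\varepsilon\ge0). \tag{1}$$

## 4. Training Losses Are Dominated by Test Losses

We first fix a pool $z_1,\dots,z_N$ and compare all ways of choosing $k$ training examples from it. The loss and the penalty may depend on this pool.

### 4.1 An Exchange Property

For a $k$-subset $S\subseteq[N]$, let $w_S$ be the model trained on $(z_i)_{i\in S}$ in index order. Sort the whole pool by decreasing $\ell(w_S,z_i)$, ordering equal losses by increasing index. Let $\pi_S(i)$ be the rank of $i$, so a small rank means a large loss.

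For $k$-subsets $A,B$ with increasing elements $A_j,B_j$, write $A\preceq B$ if $A_j\le B_j$ for all $j$. A family $\mathcal L$ is a *lower set* if $A\preceq B\in\mathcal L$ implies $A\in\mathcal L$.

**Lemma 4.1 (Exchange).** For a minimizer, define $\Phi(S)=\big(J_S(w_S),-\sum_{i\in S}i\big)$, ordered lexicographically. If $S'\ne S$ and $\pi_S(S)\preceq\pi_S(S')$, then $\Phi(S')<\Phi(S)$.

*Proof.* Pair the elements of $S$ and $S'$ in rank order. Under $w_S$, each element of $S'$ has loss at most that of its partner. Hence

$$J_{S'}(w_{S'})\le J_{S'}(w_S)\le J_S(w_S).$$

If equality holds throughout, partners have equal losses. Each element of $S'$ then has index at least that of its partner, and at least one index is strictly larger. ∎

### 4.2 Counting by Determinants

Each training set induces its own ranking, so exchangeability says nothing about $\pi_S(S)$. The next lemma places all rankings in one vector space.

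**Lemma 4.2 (Counting).** Let $S_1,\dots,S_h$ be $k$-subsets of $[N]$, let $\pi_1,\dots,\pi_h$ be permutations of $[N]$, and let $\mathcal L$ be a lower set. Suppose that $\pi_a(S_a)\in\mathcal L$ for all $a$, and that $\pi_a(S_a)\not\preceq\pi_a(S_b)$ whenever $a<b$. Then $h\le|\mathcal L|$.

*Proof.* For $r\in[N]$, define

$$p_{a,r}(x)=\prod_{i:\,\pi_a(i)<r}(x-i).$$

This polynomial has degree $r-1$. For $i\in[N]$, it is nonzero at $i$ exactly when $\pi_a(i)\ge r$. Let $r_1<\dots<r_k$ be the elements of $\pi_a(S_a)$. For $S=\{s_1<\dots<s_k\}$, set

$$g_a(S)=\det\big[p_{a,r_j}(s_l)\big]_{j,l=1}^k.$$

*Independence.* If $g_a(S)\ne0$, some term of the determinant is nonzero. The elements of $S$ can then be listed so that the $j$th has rank at least $r_j$. Thus at least $k-j+1$ of them have rank at least $r_j$, for every $j$, which gives $\pi_a(S_a)\preceq\pi_a(S)$. It follows that $g_a(S_b)=0$ for $b>a$.

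For $S=S_a$, sorting the columns by rank gives a triangular matrix with nonzero diagonal, so $g_a(S_a)\ne0$. Hence $g_1,\dots,g_h$ are linearly independent.

*Dimension.* For $T=\{t_1<\dots<t_k\}$, let $v_T(S)=\det[s_l^{\,t_j-1}]_{j,l}$. This function does not depend on $a$. Expand each row of $g_a$ in monomials. The nonzero terms have distinct exponents $t_j-1$, in some order, with $t_j\le r_j$. The numbers $t_1,\dots,t_j$ are all at most $r_j$, so the set $T$ of these numbers satisfies $T\preceq\pi_a(S_a)$. Every $g_a$ therefore lies in the span of $\{v_T:T\in\mathcal L\}$. ∎

### 4.3 Main Mechanism Result

**Theorem 4.3 (Rank dominance).** For every minimizer, every pool and every lower set $\mathcal L$,

$$\#\{S:\pi_S(S)\in\mathcal L\}\le|\mathcal L|.$$

*Proof.* List these sets in nondecreasing order of $\Phi$. By Lemma 4.1, the list satisfies the hypotheses of Lemma 4.2. ∎

Now let the sample be i.i.d. from any distribution $P$, with empirical measure $P_k$. We write $\ell$ for the loss $\ell(w_s,\cdot)$ of the trained model.

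**Theorem 4.4 (One-sided inequality for minimizers).** Let $G=\sup_\tau[P_k(\ell\ge\tau)-P(\ell\ge\tau)]$. For every minimizer and every $\varepsilon\ge0$,

$$\Pr(G>\varepsilon)\le\Pr(D_k>\varepsilon)\le e^{-2k\varepsilon^2}.$$

The proof lets $N\to\infty$ in Theorem 4.3; see Appendix A. By monotone limits, $G$ also bounds $P_k(\ell>\tau)-P(\ell>\tau)$.

**Interpretation.** For a fixed model with a continuous loss distribution, $G$ has exactly the law of $D_k$. The first inequality is therefore sharp for every $k$ and $\varepsilon$. Training can make the sample look much easier than the population. It cannot make the sample look harder, beyond the fluctuation that a holdout set of the same size would have.

## 5. Inexact Optimization and Non-Monotone Losses

### 5.1 Approximate Minimizers

Optimization error can move many losses slightly across a threshold. Its effect is controlled once we leave a gap $\gamma$.

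**Theorem 5.1.** For every $\Delta$-minimizer, $\gamma>0$ and $\varepsilon\ge0$,

$$\Pr\Big(\sup_\tau\big[P_k(\ell\ge\tau+\gamma)-P(\ell>\tau)\big]>\varepsilon+\frac{\Delta}{\gamma k}\Big)\le e^{-2k\varepsilon^2}.$$

The proof is in Appendix B. The new term is necessary. Take $P$ atomless, $\Omega=0$, and $\ell(w,z)=\gamma\mathbf 1[z\in w]$ for finite sets $w$. Returning $r$ of the sample points costs $\Delta=r\gamma$ and creates a gap of $r/k$ at $\tau=0$.

### 5.2 Least Squares

The squared loss $(1-u)^2$ is also large at large positive margins, so classification errors are not determined by a loss threshold. Convexity provides a substitute.

**Theorem 5.2.** Let $W$ and $\Omega$ be convex, and let the margin $\mu(w,z)$ be affine in $w$. Let $\ell=\varphi(\mu)$, where $\varphi$ is convex and strictly decreasing on $(-\infty,t]$. For every minimizer and $\varepsilon\ge0$,

$$\Pr\big(P_k(\mu<t)-P(\mu<t)>\varepsilon\big)\le2\sqrt k\,e^{-k\varepsilon^2}.$$

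The proof is in Appendix C. The theorem covers ridge, kernel ridge, the Lasso and unpenalized least squares, in any dimension.

## 6. Random Labels Certify Generalization

### 6.1 Main Result

Fix $\delta\in(0,1)$, put $\Lambda=\log(5/\delta)$, and assume $m\ge8\Lambda$. Let

$$\varepsilon_0=3\sqrt{2\Lambda/m}+\sqrt{\Lambda/(2n)}.$$

**Theorem 6.1 (Validity of the certificate).** In the setting of Section 3.2, each of the following statements holds with probability at least $1-\delta$.

**(i) Minimizers.** For any model class, any penalty and any strictly decreasing $\varphi$, a minimizer satisfies

$$P\big(yf(x)\le-t\big)\le C(t)+\varepsilon_0\qquad\text{for all }t\in\mathbb R.$$

For the hinge loss, the same holds for all $t\le1$.

**(ii) Approximate minimizers.** For any model class, any penalty, the logistic loss and a fixed $\rho>0$, a $\Delta$-minimizer satisfies

$$P\big(yf(x)\le0\big)\le C(-\rho)+\varepsilon_0+\frac{8\Delta}{\rho m}.$$

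**(iii) Least squares.** For a linear model with squared loss and a convex penalty, a minimizer satisfies

$$P\big(yf(x)\le0\big)\le C(0)+\varepsilon_0+2\sqrt{\frac{\Lambda+\log(2\sqrt m)}{m}}.$$

*Proof sketch.* Absorb the correctly labeled examples into the penalty, and apply Sections 4 and 5 to the flipped examples. Their training error is then estimated from $\hat E$ and $\tilde E$. Appendix D gives the details.

**Interpretation.** At $t=0$, part (i) is the RATT certificate with its assumption removed. The other values of $t$ certify the whole distribution of test margins at no further cost. The result includes Direct Preference Optimization with any policy class: $x$ is a prompt with two responses, and $f_w(x)$ is their implicit reward difference.

### 6.2 Consequence for Tie Training

The ties of Moya et al. are pairs of equal utility, so a nonzero score on a tie measures spurious reliance.

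**Corollary 6.2 (Ties certify their own effect).** Draw $k$ ties i.i.d. from any distribution $Q$, independently of the other data, and give them fair-coin labels. Train a minimizer with strictly decreasing $\varphi$ and any fixed positive weight on the ties. With probability at least $1-\delta$, for all $t\ge0$,

$$Q(|f|>t)\le\frac2k\,\#\{i:y_if(x_i)>t\}+\sqrt{2\log(1/\delta)/k}.$$

*Proof.* Absorb the other data into the penalty and apply Theorem 4.4 to the event $yf(x)\le t$. A fresh tie has $yf(x)>t$ with probability $Q(|f|>t)/2$. ∎

## 7. Counterexamples

In both counterexamples, $n=m$ and each input contains an index $j$ drawn uniformly from $[m^3]$. With probability tending to one, all training indices are distinct. A fresh index is unseen with probability $1-o(1)$.

### 7.1 Early-Stopped Gradient Descent

**Proposition 7.1.** There are linear least-squares problems on which, with probability tending to one, every gradient descent iterate from step $17$ to step $2000$ has $\hat E(0)=0$, $C(0)=o(1)$ and test error $1-o(1)$.

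*Proof.* The true label is always $+1$. Put $\kappa=10^{-4}$ and $f(j)=u+\sqrt{2m\kappa}\,v_j$. Minimize $\frac1{4m}\sum_i(f_i-y_i)^2$ with step size $1/2$, starting from $u=-1/\kappa$ and $v=0$.

Let $\bar y$ and $\bar f_t$ be the mean training label and the mean prediction at step $t$. For distinct indices, the training predictions follow

$$f\leftarrow f+\tfrac12\Big(\tfrac1{2m}\mathbf1\mathbf1^\top+\kappa I\Big)(y-f).$$

Solving this recursion, and using $u_{t+1}-u_t=(\bar f_{t+1}-\bar f_t)/(1+\kappa)$, gives

$$\bar f_t=\bar y-\Big(\bar y+\frac1\kappa\Big)\Big(\frac{1-\kappa}2\Big)^t,\qquad f_{i,t}-\bar f_t=\Big(1-\big(1-\tfrac\kappa2\big)^t\Big)(y_i-\bar y),\qquad u_t=\frac{\bar f_t-1}{1+\kappa}.$$

Since $\bar y\to1/2$ in probability, we may assume $\bar y\ge0.4$. For $17\le t\le2000$, we then have $\bar f_t\ge0.3$ and $|f_{i,t}-\bar f_t|\le t\kappa\le0.2$. Every training input is classified as $+1$, so $\hat E(0)=0$ and $\tilde E(0)\to1/2$. Every unseen input has score $u_t<0$. ∎

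Here each training input receives a correction that is nearly independent of its label and that unseen inputs lack. Ties remove this asymmetry, because they supply the same curvature without a label signal. Call an input a *two-sided tie* if it appears with both labels at half weight.

**Proposition 7.2 (Ties restore rank dominance).** Fix a labeled pool. Train a linear model on the examples in $S$, the remaining pool inputs as two-sided ties, and any fixed further examples. Use a fixed number of gradient steps on the squared loss, a fixed initialization, and a step size at most $2$ divided by the largest Hessian eigenvalue. Then Theorem 4.3 holds with the pool ranked by increasing margin.

*Proof.* A two-sided tie is equivalent to a target of $0$. The pool targets are thus $b_i=y_i\mathbf1[i\in S]$, and the Gram matrix $K$ does not depend on $S$. After $t$ steps, the pool predictions are $c+Hb$, where $c$ is fixed and $H$ is a principal submatrix of $I-(I-\eta K)^t\succeq0$.

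Put $f(w)=c+Hw$. Then $w=b$ minimizes $\frac12w^\top Hw-\sum_{i\in S}y_if_i(w)$. The learner is therefore a minimizer whose loss is the negative margin. ∎

### 7.2 Multiclass Cross-Entropy

With three classes, random labels are uniform on the classes, and the certificate of Garg et al. is $\hat E+2-3\tilde E$.

**Proposition 7.3.** For exact minimization of ridge-penalized cross-entropy in a three-class log-linear model, this certificate can tend to $0$ in probability while the test error tends to $1$.

*Proof.* The true label is always $1$. Give input $j$ the logits

$$(\theta_j-0.001,\;\;0,\;\;-\log2-3\theta_j),$$

and use the penalty $10\|\theta\|^2$. An unseen input has $\theta_j=0$ and is classified as $2$.

Let $\psi=(1,0,-3)$, and let $\bar\psi(\theta)$ be its mean under the softmax. For an input seen once with label $y$, the parameter is the root of the increasing function

$$h_y(\theta)=20\theta-\psi_y+\bar\psi(\theta).$$

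Every root satisfies $|\theta|\le0.2$. Also, $\bar\psi(\theta)\in[-0.21,-0.19]$ at $\theta=0$ and at $\theta=0.001$.

For $y\in\{1,2\}$, we have $h_y(0.001)<0$, so the prediction is $1$. For $y=3$, we have $h_3(0)>0$, so $\theta\in[-0.2,0)$ and the prediction is $2$. All correct labels are fitted and no wrong label is. Hence $\hat E=0$ and $\tilde E\to2/3$. ∎

The failure concerns the argmax rule. For a classifier that samples its answer from the softmax, ($\star$) remains true for every cross-entropy minimizer. Indeed, the probability of the given label is $p=e^{-\ell}$. Integrating $P_k(p\le u)-P(p\le u)\le G$ over $u\in[0,1]$ bounds the gap between the two error rates by $G$.

## 8. Discussion

**On our assumptions.** The positive results restrict the optimizer and leave the distribution free. They do not cover an arbitrary run of stochastic gradient descent, and Proposition 7.1 rules out a theorem of that generality. That counterexample uses a large initialization. We do not determine when ($\star$) holds along trajectories from standard small initializations.

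**On tightness.** A valid certificate need not be small. A model that memorizes the random labels receives a vacuous bound, so the penalty must be strong enough to prevent memorization. We also do not know whether the factor $\sqrt k$ in Theorem 5.2 can be removed.

## 9. Conclusion

We established three results about training with random labels. First, the training losses of every penalized minimizer obey the same one-sided bound as holdout losses. Second, this proves the assumption behind the binary RATT certificate for surrogate-loss minimizers over arbitrary model classes. Third, the assumption fails for early stopping and for multiclass argmax prediction. Adding the evaluation inputs as ties restores rank dominance for early-stopped least squares, and sampling from the softmax restores ($\star$) for cross-entropy.

## Appendix A. Proof of Theorem 4.4

**Step 1 (Finite pool).** Define the lower set

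$$\mathcal L_\varepsilon=\Big\{T:\max_j\,(j/k-T_j/N)>\varepsilon\Big\}.$$

Write $\ell_i=\ell(w_S,z_i)$. Call $S$ *exceptional* if, for some $\tau$,

$$\frac1k\#\{i\in S:\ell_i\ge\tau\}-\frac1N\#\{i\in[N]:\ell_i\ge\tau\}>\varepsilon.$$

Let $j\ge1$ be the first count. The $j$th smallest element of $\pi_S(S)$ is at most the second count, so $\pi_S(S)\in\mathcal L_\varepsilon$. By Theorem 4.3, there are at most $|\mathcal L_\varepsilon|$ exceptional sets.

**Step 2 (Limit).** Draw $z_1,z_2,\dots$ i.i.d., and let $A_N$ be the event that $[k]$ is exceptional in the pool of size $N$. All $k$-subsets have the same probability of being exceptional. Therefore

$$\Pr(A_N)\le\Pr(T\in\mathcal L_\varepsilon),$$

where $T$ is a uniform $k$-subset. The vector $T/N$ converges in law to the uniform order statistics. Since $D_k$ has a continuous law, the right side tends to $\Pr(D_k>\varepsilon)$.

Condition on $z_1,\dots,z_k$. If $G>\varepsilon$, fix a threshold witnessing this. By the strong law of large numbers, $A_N$ holds for all large $N$ almost surely. Fatou's lemma gives $\Pr(G>\varepsilon)\le\liminf_N\Pr(A_N)$, and (1) completes the proof. ∎

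## Appendix B. Proof of Theorem 5.1

Now call $S$ exceptional if, for some $\tau$,

$$\frac1k\#\{i\in S:\ell_i\ge\tau+\gamma\}-\frac1N\#\{i\in[N]:\ell_i>\tau\}>\varepsilon+\frac\Delta{\gamma k}. \tag{2}$$

We show that there are at most $|\mathcal L_\varepsilon|$ such sets. Step 2 of Appendix A then applies unchanged.

**Step 1 (Few exchanges are possible).** Let $\mathcal A$ be any nonempty family of exceptional sets. Choose $S\in\mathcal A$ minimizing $J_S(w_S)$, and fix $\tau$ as in (2). Define

$$I=\{i\in S:\ell_i<\tau+\gamma\},\qquad B=\{i\notin S:\ell_i>\tau\},\qquad j=k-|I|.$$

Call $S'\in\mathcal A$ *admissible* if $I\subseteq S'$ and $S'\cap B=\emptyset$. The set $S$ itself is admissible.

An admissible $S'$ replaces $q=|S'\setminus S|$ examples of loss at least $\tau+\gamma$ by examples of loss at most $\tau$. Hence

$$J_S(w_S)\le J_{S'}(w_{S'})\le J_{S'}(w_S)+\Delta\le J_S(w_S)-q\gamma+\Delta,$$

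so $q\le\Delta/\gamma$.

**Step 2 (Isolate one set).** Choose an admissible $S^*$ with the largest $q$. Put

$$I^*=I\cup(S^*\setminus S),\qquad B^*=B\cup(S\setminus S^*).$$

Any member of $\mathcal A$ that contains $I^*$ and avoids $B^*$ is admissible, and it makes all the additions and removals that $S^*$ makes. By maximality of $q$, it equals $S^*$.

Define a ranking $\pi$ by listing $B^*$ first, then $S^*\setminus I^*$, then the other elements outside $S^*$, and finally $I^*$. If $\pi(S^*)\preceq\pi(S')$, then $S'$ avoids the first $|B^*|$ ranks and occupies the last $|I^*|$ ranks. Thus no other member of $\mathcal A$ satisfies $\pi(S^*)\preceq\pi(S')$.

**Step 3 (Locate its ranks).** The set $S^*\setminus I^*$ has $j-q$ elements, and $j-q\ge1$ by (2). The $(j-q)$th smallest element of $\pi(S^*)$ is

$$|B^*|+j-q=|B|+j\le\#\{i\in[N]:\ell_i>\tau\}.$$

Together with (2) and $q\le\Delta/\gamma$, this gives $\pi(S^*)\in\mathcal L_\varepsilon$.

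**Step 4 (Count).** Start with all exceptional sets and repeatedly remove the set $S^*$ constructed above. The resulting list, with its rankings, satisfies the hypotheses of Lemma 4.2. ∎

## Appendix C. Proof of Theorem 5.2

Take a pool of size $2k$. For $|S|=k$, define

$$X(S)=\{i\in S:\mu(w_S,z_i)<t\}\cup\{i\notin S:\mu(w_S,z_i)\ge t\}.$$

For subsets of any other size, set $X(S)=\emptyset$.

**Step 1 (No clashes).** We claim that no distinct $S,S'$ satisfy $S\triangle S'\subseteq X(S)\cap X(S')$. Suppose they do. Both then have size $k$. For small $\lambda>0$, put

$$w=(1-\lambda)w_S+\lambda w_{S'},\qquad w'=\lambda w_S+(1-\lambda)w_{S'}.$$

Compare $J_S(w)+J_{S'}(w')$ with $J_S(w_S)+J_{S'}(w_{S'})$. By convexity, the total contribution of the penalty and of $S\cap S'$ does not increase.

For $i\in S\setminus S'$, we have $\mu(w_S,z_i)<t\le\mu(w_{S'},z_i)$. Moving from $w_S$ to $w$ increases this margin while keeping it below $t$, so its loss strictly decreases. The same holds for $i\in S'\setminus S$ under $w'$. The sum of the two objectives therefore strictly decreases, which contradicts optimality.

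**Step 2 (Moment bound).** Let $S$ be uniform over all subsets of $[2k]$, and fix a nonempty $Q\subseteq[2k]$. By Step 1, each value of $S\setminus Q$ allows at most one $S$ with $Q\subseteq X(S)$. Thus $\Pr(Q\subseteq X(S))\le2^{-|Q|}$. For $\beta\ge0$,

$$\mathbb E\,e^{\beta|X(S)|}=\sum_Q(e^\beta-1)^{|Q|}\Pr\big(Q\subseteq X(S)\big)\le\Big(\frac{1+e^\beta}2\Big)^{2k}\le e^{\beta k+\beta^2k/4}.$$

**Step 3 (Pass to the population).** The event $|S|=k$ has probability at least $1/(2\sqrt k)$. On this event, $|X(S)|-k=b-b'$, where $b$ and $b'$ count the margins below $t$ inside and outside $S$. For an i.i.d. pool and $S=[k]$, it follows that

$$\mathbb E\,e^{\beta(b-b')}\le2\sqrt k\,e^{\beta^2k/4}.$$

Jensen's inequality over the held-out half replaces $b'$ by $kP(\mu<t)$. Markov's inequality with $\beta=2\varepsilon$ gives the result. ∎

## Appendix D. Proof of Theorem 6.1

Let $m_+$ and $m_-$ count the unflipped and flipped random examples. Let $E_+(t)$ and $E_-(t)$ be the fractions of these two groups with margin below $t$.

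**Step 1 (Group sizes).** By Hoeffding's inequality, $|m_+-m_-|\le\sqrt{2m\Lambda}$ except with probability $2e^{-\Lambda}$. Condition on flips satisfying this bound. Then $m_\pm\ge m/4$, and for all $t$,

$$2\tilde E(t)\le E_+(t)+E_-(t)+\sqrt{2\Lambda/m}. \tag{3}$$

**Step 2 (Unflipped examples).** Condition on the shuffled data, the seed and the positions of the flipped examples. The unflipped random examples occupy a uniform $m_+$-subset of the remaining positions.

Sort these positions by margin, breaking equalities by position. The clean and unflipped examples are then interleaved like two independent uniform samples. The supremum of $E_+(t)-\hat E(t)$ is thus stochastically bounded by a sum of variables with the laws of $D_{m_+}$ and $D_n$. By (1), except with probability $2e^{-\Lambda}$,

$$E_+(t)\le\hat E(t)+\sqrt{2\Lambda/m}+\sqrt{\Lambda/(2n)}\qquad\text{for all }t. \tag{4}$$

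**Step 3 (Flipped examples).** Condition instead on the shuffle, the seed, and all clean and unflipped examples. The flipped examples are i.i.d. from $P'$. As a function of them, the learner is a $\Delta$-minimizer whose penalty is $\Omega$ plus the losses of all the other examples.

In part (i), the event $\{yf(x)<t\}$ equals $\{\ell>\varphi(t)\}$. This also holds for the hinge loss when $t\le1$. Moreover, $P'(yf(x)<t)=1-P(yf(x)\le-t)$. By Theorem 4.4, except with probability $e^{-\Lambda}$,

$$E_-(t)\le1-P\big(yf(x)\le-t\big)+\sqrt{2\Lambda/m}\qquad\text{for all such }t. \tag{5}$$

**Step 4 (Combine).** Substituting (4) and (5) into (3) proves part (i), with total failure probability $5e^{-\Lambda}=\delta$.

For part (ii), apply Theorem 5.1 in Step 3 with $\tau=\varphi(0)$ and $\gamma=\varphi(-\rho)-\varphi(0)\ge\rho/2$. This replaces (5) by

$$E_-(-\rho)\le1-P\big(yf(x)\le0\big)+\sqrt{2\Lambda/m}+\frac{8\Delta}{\rho m}.$$

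Now use (3) and (4) at $t=-\rho$.

For part (iii), apply Theorem 5.2 in Step 3 with $t=0$. Since $m/4\le m_-\le m$, its deviation at failure probability $e^{-\Lambda}$ is at most $2\sqrt{(\Lambda+\log(2\sqrt m))/m}$. Combining this with (3) and (4) at $t=0$ completes the proof. ∎
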